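# Optimal Rates for Exponential Family Matrix Completion under Arbitrary Norm Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a bounded $m\times n$ matrix from $N$ random entries observed through an exponential family. Gunasekar, Ravikumar and Ghosh bounded the error of a penalized likelihood estimator when the structure of the target is described by a decomposable norm. We give an estimator, built from convex programs, that needs (a) no decomposability, (b) no lower bound on the sample size, and (c) no regularization parameter. For a fixed family, its guarantee contains theirs up to constants. If the descent cone of the norm has statistical dimension $\delta\ge\log N$ and $N\le mn$, its squared error per entry is also at most of order
$$\frac{\delta}{N}\cdot\frac{mn}{N\log(emn/N)}.$$
We prove that this rate, including the logarithm, is optimal among all procedures that make at most $e^{c\delta}$ value, subgradient, proximal or projection queries to the norm. With unrestricted access to the norm, the optimal rate is $\delta/N$. Our estimator attains this faster rate for every norm that is invariant under right rotations, when $m\le n$ and $N\ge m\log n$.

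## 1 Introduction

Matrix completion asks for a whole matrix when only a few noisy entries are available. This is possible when the target has structure, which is commonly expressed through a norm $\mathcal R$ that is small at the target. Gunasekar, Ravikumar and Ghosh (2014), henceforth GRG, treated this problem for exponential family noise and decomposable norms, extending the low-rank analysis of Negahban and Wainwright (2012). For $m\le n$ and entries bounded by $a$, their Theorem 1 gives
$$\frac{\|\widehat\Theta-\Theta^*\|_F^2}{mn}\le\Psi^2\max\Big\{\frac{3\lambda^2}{2\mu_{\mathcal L}^2\,mn},\ \frac{c_0^2a^2\,n\log n}{N}\Big\}\tag{1}$$
with high probability. Here $\Psi$ is a subspace compatibility constant. The theorem requires $N\ge c_0\Psi^2n\log n$, a penalty $\lambda$ that dominates the dual norm of the noise, and positivity of a restricted strong convexity parameter $\mu_{\mathcal L}$. Our *first question* is whether decomposability and these side conditions can be removed without weakening the bound.

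For Gaussian measurements, the complexity of an arbitrary norm is the statistical dimension $\delta$ of its descent cone (Chandrasekaran et al., 2012; Amelunxen et al., 2014). Gunasekar, Banerjee and Ghosh (2015) state that about $\delta\log n$ entries suffice for completion by norm minimization under every norm, and they leave lower bounds open. Section 5 shows that their statement fails in this generality. This raises a *second question*: what can a tractable method guarantee in terms of $\delta$?

For the nuclear norm much more is known. Lafond (2015) obtained the minimax rate for exponential families up to a logarithm. Klopp (2015) and Liu and Weng (2024) removed the logarithm in additive noise models. Our *third question* is which other norms behave equally well.

Theorem 1 answers the first question with one estimator for all norms. Theorem 2 answers the second in the oracle model, with matching upper and lower bounds. A small constant error requires a number of samples of order
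$$\delta\quad\text{with unrestricted access to }\mathcal R,\qquad\sqrt{\frac{\delta\,mn}{\log(emn/\delta)}}\quad\text{with at most }e^{c\delta}\text{ queries to }\mathcal R.$$
For $m=n=\delta$ these are $n$ and $n^{3/2}/\sqrt{\log n}$. Corollary 1 addresses the third question: the gap disappears for all norms that depend on $\Theta$ only through $\Theta\Theta^\top$.

### 1.1 Notations and Preliminaries

Throughout, $m\le n$, $n\ge2$ and $d=mn$. The letters $c,C$ denote positive absolute constants whose values may change. Entries are indexed by $\omega\in[m]\times[n]$, with basis matrices $E_\omega$. We use the Frobenius, nuclear, operator and entrywise maximum norms $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\max}$. Errors are measured in
$$\|\Delta\|:=\|\Delta\|_F/\sqrt d .$$
The dual norm of $\mathcal R$ is $\mathcal R^*$. The matrix $\Gamma$ has independent standard normal entries, and the $\epsilon_i$ are independent random signs.

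**Definition 1 (Statistical dimension).** The descent cone $\mathcal T(\Theta)$ is the closed cone generated by $\{\Delta:\mathcal R(\Theta+\Delta)\le\mathcal R(\Theta)\}$. Set
$$h_\Theta(Z)=\sup\{\langle Z,\Delta\rangle:\Delta\in\mathcal T(\Theta),\ \|\Delta\|_F\le1\},\qquad\delta(\Theta)=\mathbb E\,h_\Theta(\Gamma)^2 .$$
The function $h_\Theta$ is nonnegative, convex and positively homogeneous.

Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use four known facts.

* **(F1) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Chapters 4 and 6). Let $(\psi_i,B_i)$ be independent, where $\psi_i$ is a $\Lambda B_i$-Lipschitz function vanishing at $0$. Then
$$\mathbb E\sup_{x\in T}\sum_i\big(\mathbb E\psi_i(x_i)-\psi_i(x_i)\big)\le2\Lambda\,\mathbb E\sup_{x\in T}\sum_i\epsilon_iB_ix_i .$$
* **(F2) Talagrand's inequality** (Klein and Rio, 2005). Let $Z$ be the supremum of a separable family of sums of independent centered variables bounded by $M$. If every sum has variance at most $v$, then $Z\le2\mathbb EZ+C\sqrt{vx}+CMx$ with probability at least $1-e^{-x}$.
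* **(F3) Sudakov minoration** (Ledoux and Talagrand, 1991, Theorem 3.18). If $T$ is $u$-separated in $\|\cdot\|_F$, then $\mathbb E\sup_{\Delta\in T}\langle\Gamma,\Delta\rangle\ge cu\sqrt{\log|T|}$.
* **(F4)** (Bandeira and van Handel, 2016, Corollary 3.12, applied to the symmetric dilation). If $S\in\mathbb R^{m\times n}$ has independent symmetric entries bounded by $1$, each of variance $q$, then $\mathbb E\|S\|_{\rm op}^2\le C(qn+\log n)$.

## 2 Exponential Family Matrix Completion

Let $P_\theta$ be a natural exponential family on $\mathbb R$, with density $e^{x\theta-G(\theta)}$ relative to a base measure.

**Uniformly Sampled Observations:** The data are $N\ge2$ independent pairs $(\omega_i,X_i)$. The index $\omega_i$ is uniform on $[m]\times[n]$, and given $\omega_i$, the value $X_i$ has law $P_{\Theta^*_{\omega_i}}$.

**Assumption 1.** The target lies in $\mathbb B=\{\Theta:\|\Theta\|_{\max}\le a\}$ for a known $a>0$. The family is nondegenerate, and $[-a,a]$ lies in the interior of its natural parameter space.

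In the notation of GRG, $a=\alpha^*/\sqrt{mn}$. Let $\mu$ and $\nu$ be the minimum and maximum of $G''$ on $[-a,a]$, and put $\chi=\nu/\mu$.

### 2.1 Clipped Log-likelihood

Let $Y$ be $X$ clipped to $[-b,b]$, and let $f(\theta)=\mathbb E_\theta Y$. Then $f'(\theta)=\mathrm{Cov}_\theta(Y,X)\le G''(\theta)$. We fix $b$ so that
$$f'\ge G''/2\quad\text{on }[-a,a].$$
One valid choice is $b^2=\max_{|\theta|\le a}\mathbb E_\theta X^4/(4G''(\theta))$. Indeed $|X-Y|\le X^2/(4b)$, so Cauchy–Schwarz gives $G''-f'=\mathrm{Cov}_\theta(X-Y,X)\le G''/2$.

The scale of our bounds is
$$s=b/\mu .$$
Since $\mu a\le f(a)-f(-a)\le2b$, we have $a\le2s$.

Let $F$ be an antiderivative of $f$ on $[-a,a]$, continued along its tangents outside this interval. The loss
$$\ell(\theta,y)=F(\theta)-y\theta$$
is convex and $2b$-Lipschitz in $\theta$. It is the matching loss of Auer, Herbster and Warmuth (1995) for the link $f$. Its excess risk
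$$\mathcal E(\Theta)=\mathbb E\big[\ell(\Theta_\omega,Y)-\ell(\Theta^*_\omega,Y)\big]$$
is an average of Bregman divergences of $F$. Hence
$$\frac\mu4\|\Theta-\Theta^*\|^2\le\mathcal E(\Theta)\le\frac\nu2\|\Theta-\Theta^*\|^2,\qquad\Theta\in\mathbb B.\tag{2}$$

### 2.2 Applications

**Bernoulli and binomial.** Take $b$ equal to the number of trials. Nothing is clipped, and $\ell$ is the negative log-likelihood.

**Gaussian**, with $G(\theta)=\sigma^2\theta^2/2$. Here $f'(\theta)=\sigma^2P_\theta(|X|<b)$, so $b=\sigma^2a+\sigma$ is valid and $s=a+1/\sigma$.

**Poisson and other unbounded families.** The fourth-moment choice of $b$ applies. Sub-Gaussian tails are not needed.

### 2.3 Discussion and directions for future work

The localization argument in Lemma 1 is standard (Bartlett, Bousquet and Mendelson, 2005). Rademacher bounds for Lipschitz losses with general regularizers appear in Alquier, Cottet and Lecué (2019).

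The rate $\delta/N$ for computationally unrestricted estimators comes from the local entropy theory of Le Cam (1973) and Birgé (1983). Our proof adapts the iterative scheme of Neykov (2023) and Prasadan and Neykov (2024), who also combine local entropy with Sudakov minoration on tangent cones. Li, Yi and Neykov (2025) develop that theory for exponential families. We include this rate as a benchmark. The new points are the sharp rate under oracle access, the estimator that attains it, and the result for rotation-invariant norms.

The oracle lower bound hides a long segment in a convex body, a device used for diameter approximation by Brieden et al. (2001). In our problem the data are correlated with the hidden segment. We therefore enlarge the body until it contains the typical posterior means, and the Gaussian width of this enlargement determines the rate. A different failure of Gaussian width predictions, for restricted eigenvalues of heavy-tailed designs, is given by Fu et al. (2026).

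Our bounds match for a fixed family and bounded $a$; we do not determine the best dependence on the curvature as $a$ grows. The oracle lower bound is a worst-case statement, and we do not claim that its norms are decomposable over a small subspace. Finding an explicit family of norms with the same computational gap remains open.

## 3 Main Result and Consequences

From now on, $\mathcal R$ is an arbitrary norm.

### 3.1 $M$-estimator for Generalized Matrix Completion

The estimator has three steps. Let $K=\lceil N/d\rceil$.

1. **Thinning.** Draw $N'\sim\mathrm{Poisson}(N/8)$, and return $0$ if $N'>N/2$. Otherwise give each of the first $N'$ observations an independent uniform label in $[K]$. Keep only the first observation for each pair (entry, label). When $N\le d$, this simply discards repeated entries. Put
$$L(\Theta)=\sum_{i\text{ kept}}\ell(\Theta_{\omega_i},Y_i).$$
2. **Fitting.** For $j=0,\dots,2N$, solve the convex program
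$$\widehat\Theta_j\in\operatorname{argmin}\Big\{\mathcal R(\Theta):\ \Theta\in\mathbb B,\ \ L(\Theta)\le\min_{\mathbb B}L+jab\Big\}.\tag{3}$$
3. **Selection.** Return the candidate $\widehat\Theta$ that minimizes $\sum_{i>N/2}\ell(\Theta_{\omega_i},Y_i)$.

Clipping and thinning bound the influence of each entry. This is what allows the logarithmic gain in the rate.

### 3.2 Main Results

Define the sampled counterpart of the statistical dimension by
$$\gamma(\Theta)=\frac dN\Big(\mathbb E\,h_\Theta\Big(\sum_{i\le N}\epsilon_iE_{\omega_i}\Big)\Big)^2,$$
and set
$$\rho=\min\{1,N/d\},\qquad\varphi=\frac1{\rho\log(e/\rho)}\ge1 .$$

**Theorem 1.** *Under Assumption 1, fix any norm $\mathcal R$, any $\Theta^\circ\in\mathbb B$ and any $t\ge1$. With probability at least $1-5e^{-t}$,*
$$\|\widehat\Theta-\Theta^*\|^2\le18\chi\|\Theta^\circ-\Theta^*\|^2+Cs^2\,\frac{\min\{\gamma(\Theta^\circ),\ \varphi\,\delta(\Theta^\circ)\}+\log N+t}{N}.\tag{4}$$

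The choice $\Theta^\circ=\Theta^*$ removes the first term. Other choices cover targets that are only approximately structured.

**Remark 1 (Comparison with (1)).** Suppose, as in GRG, that $\mathcal R$ is decomposable over $(\mathcal M,\overline{\mathcal M}^\perp)$ and $\Theta^*\in\mathcal M$. Their constants are
$$\Psi=\sup_{\Delta\in\overline{\mathcal M}\setminus\{0\}}\frac{\mathcal R(\Delta)}{\|\Delta\|_F},\qquad\kappa_{\mathcal R}=\frac{\sqrt d}N\,\mathbb E\,\mathcal R^*\Big(\sum_i\epsilon_iE_{\omega_i}\Big).$$
A descent direction satisfies $\mathcal R(\Delta_{\overline{\mathcal M}^\perp})\le\mathcal R(\Delta_{\overline{\mathcal M}})$, and hence $\mathcal R(\Delta)\le2\Psi\|\Delta\|_F$. Thus $h_{\Theta^*}\le2\Psi\mathcal R^*$ and
$$\gamma(\Theta^*)\le4N\Psi^2\kappa_{\mathcal R}^2 .$$
Their hypothesis $\mu_{\mathcal L}>0$ forces $N\kappa_{\mathcal R}^2\le(c_0/64)^2n\log n$. So for a fixed family and fixed $a$, the complexity term of (4) is at most a constant times the second term of (1). The term $\log N$ is also absorbed in their setting, where $N\le n^2$ and one may normalize $\Psi\ge1$.

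The comparison persists for small $a$, through the first term of (1). By symmetrization, the threshold that GRG impose on $\lambda$ has mean at least $\sqrt d\,\kappa_{\mathcal R}\min_{|\theta|\le a}\mathbb E_\theta|X-G'(\theta)|$.

We next show that the factor $\varphi$ cannot be improved. Let $\mathcal P_k$ consist of all pairs $(\mathcal R,\Theta^*)$ with
$$\Theta^*\in\mathbb B,\qquad\mathcal R(\Theta^*)=1,\qquad\delta(\Theta^*)\le k.$$
A *query* is a pair $(U,\lambda)$, with $U$ a matrix and $\lambda>0$. Its answer consists of:

* the values and the subgradients of least Frobenius norm of $\mathcal R$ and $\mathcal R^*$ at $U$;
* the proximal point $\operatorname{prox}_{\lambda\mathcal R}(U)$;
* the Euclidean projection of $U$ onto $\{\mathcal R\le\lambda\}$.

Define
$$\mathfrak M_Q=\inf_{\widehat\Theta}\ \sup_{\mathcal P_k}\ \mathbb E\|\widehat\Theta-\Theta^*\|^2 .$$
The infimum is over randomized procedures that know $G,a,k$, see the sample, and make at most $Q$ adaptive queries. Their other computations are unrestricted. Let $\mathfrak M_\infty$ be the same risk when $\mathcal R$ is known completely.

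**Theorem 2.** *Let $280\le k\le N\le d$.*

*(a) With complete knowledge of the norm,*
$$c\min\Big\{a^2,\frac k{\nu N}\Big\}\le\mathfrak M_\infty\le C\min\Big\{a^2,\frac{\chi s^2k}N\Big\}.$$

*(b) With oracle access,*
$$c\min\Big\{a^2,\frac{kd}{\nu N^2\log(ed/N)}\Big\}\le\mathfrak M_Q\le C\min\Big\{a^2,\frac{s^2kd}{N^2\log(ed/N)}\Big\}.$$
*The lower bound holds whenever $1\le Q\le e^{k/560}/40$. The upper bound holds whenever $Q\ge16d^3$.*

For $k\ge C\log d$ the two ranges of $Q$ overlap. Polynomially many queries then achieve a rate that $e^{ck}$ queries cannot improve. For Gaussian noise with $a\le1/\sigma$, and for Bernoulli noise with $a\le1$, the bounds match up to absolute constants.

### 3.3 Corollary

Call $\mathcal R$ *right-invariant* if $\mathcal R(\Theta O)=\mathcal R(\Theta)$ for every orthogonal $n\times n$ matrix $O$. Examples include:

* every unitarily invariant norm, such as the nuclear and spectral $k$-support norms;
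* weighted nuclear norms $\|A\Theta\|_*$ with $A$ invertible;
* $\ell_1/\ell_2$ norms over possibly overlapping groups of rows;
* sums and infimal convolutions of these, with arbitrary positive weights.

**Corollary 1.** *Let $\mathcal R$ be right-invariant and $N\ge m\log n$. Then Theorem 1 holds with the minimum in (4) replaced by $\delta(\Theta^\circ)$. In particular, with probability at least $1-5e^{-t}$,*
$$\frac{\|\widehat\Theta-\Theta^*\|_F^2}{mn}\le Cs^2\,\frac{\delta(\Theta^*)+\log N+t}N .$$

**Remark 2.** For the nuclear norm at a matrix of rank $r$, one has $\delta\le Crn$ (Chandrasekaran et al., 2012). The leading term is then $s^2rn/N$. This removes both the factor $\log n$ and the sub-Gaussian assumption from Corollary 1 of GRG.

## 4 Proof

The lemmas stated in this section are proved in the appendix.

### 4.1 Proof of Theorem 1

We first show that one of the programs (3) has small excess risk, and then that selection loses little.

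For the analysis, extend the first $\lfloor N/2\rfloor$ observations by fresh independent copies. Then $L$ is defined for every value of $N'$ and is independent of the selection sample. By Poisson splitting,
$$L(\Theta)=\sum_{\omega}\sum_{l\le K}B_{\omega l}\,\ell(\Theta_\omega,Y_{\omega l}).$$
All the variables here are independent. Each $Y_{\omega l}$ is a clipped draw from $P_{\Theta^*_\omega}$, and each $B_{\omega l}$ is Bernoulli with mean $q=1-e^{-N/(8Kd)}$. With $p=Kq$, the inequalities $x/(1+x)\le1-e^{-x}\le x$ give
$$\frac N{9d}\le p\le\frac N{8d},\qquad\frac\rho{18}\le q\le\frac\rho8 .$$
Define
$$S=\sum_{\omega,l}\epsilon_{\omega l}B_{\omega l}E_\omega,\qquad D(\Theta)=p^{-1}\big(\mathbb E\,h_\Theta(S)\big)^2 .$$

**Lemma 1.** *Fix $\Theta^\circ\in\mathbb B$ and $t\ge1$. With probability at least $1-2e^{-t}$, every $\Theta\in\mathbb B$ with $\mathcal R(\Theta)\le\mathcal R(\Theta^\circ)$ and $L(\Theta)\le L(\Theta^\circ)+ab$ satisfies*
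$$\mathcal E(\Theta)\le3\mathcal E(\Theta^\circ)+C\mu s^2\,\frac{D(\Theta^\circ)+t}N .$$

**Lemma 2.** *Let $\mathcal F\subset\mathbb B$ be a fixed finite set, let $x>0$, and take at least $N/2$ independent observations. With probability at least $1-2e^{-x}$, for every nonempty $\mathcal F'\subset\mathcal F$, any minimizer $\Theta'$ of the empirical loss over $\mathcal F'$ satisfies*
$$\mathcal E(\Theta')\le3\min_{\mathcal F'}\mathcal E+C\mu s^2\,\frac{\log|\mathcal F|+x}N .$$

**Lemma 3.** *For every $\Theta$, we have $D(\Theta)\le C\min\{\gamma(\Theta),\varphi\,\delta(\Theta)\}$.*

If $t>N/4$, then (4) follows from $\|\widehat\Theta-\Theta^*\|\le2a\le4s$. So assume $t\le N/4$. Then
$$\mathbb P(N'>N/2)\le e^{(e-1)N/8-N/2}\le e^{-N/4}\le e^{-t}.$$

When $N'\le N/2$, the function $L$ varies by at most $2abN$ over $\mathbb B$. Hence there is a least $j\le2N$ for which $\Theta^\circ$ is feasible in (3). For this $j$,
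$$\mathcal R(\widehat\Theta_j)\le\mathcal R(\Theta^\circ),\qquad L(\widehat\Theta_j)\le L(\Theta^\circ)+ab,$$
so Lemma 1 applies to $\widehat\Theta_j$.

Now condition on the first two steps and apply Lemma 2 to the $2N+1$ candidates. With total probability at least $1-5e^{-t}$,
$$\mathcal E(\widehat\Theta)\le9\mathcal E(\Theta^\circ)+C\mu s^2\,\frac{D(\Theta^\circ)+\log N+t}N .\tag{5}$$
Lemma 3 and (2) turn this into (4). $\square$

### 4.2 Proof of Corollary 1

Rotation invariance forces every descent direction to have small nuclear norm.

**Lemma 4.** *If $\mathcal R$ is right-invariant, then every $\Delta\in\mathcal T(\Theta)$ satisfies*
$$\|\Delta\|_*\le C\sqrt{\delta(\Theta)/n}\,\|\Delta\|_F .$$

If $N>d$, then $\varphi=1$ and Theorem 1 suffices. Otherwise $K=1$ and $p=q$. Lemma 4 gives $h_\Theta(S)\le C\sqrt{\delta(\Theta)/n}\,\|S\|_{\rm op}$. By (F4),
$$D(\Theta)\le C\,\frac{\delta(\Theta)}{np}\,(pn+\log n)\le C\delta(\Theta)\Big(1+\frac{m\log n}N\Big).$$
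Substitute this in (5) and use (2). $\square$

### 4.3 Proof of Theorem 2

#### 4.3.1 Lower bound in (b)

**The norms.** Put
$$k'=\frac k{280},\qquad\eta^2=\min\Big\{a^2,\frac{k'd}{\nu N^2\log(ed/N)}\Big\}.$$
Let $\|Z\|_{(N)}$ be the Euclidean norm of the $N$ entries of $Z$ that are largest in absolute value. Define the norm
$$H(Z)=2\eta\sqrt{\nu N}\,\|Z\|_{(N)}+\sqrt{k'}\,\|Z\|_F .$$
Since $k'\le N/36$ and $N\le d$,
$$H(Z)\le3\sqrt{k'd/N}\,\|Z\|_F\le\tfrac12\sqrt d\,\|Z\|_F .\tag{6}$$
Thus the symmetric convex body $\mathcal K$ with support function $H$ lies in the Frobenius ball of radius $\sqrt d/2$.

For a sign matrix $\Sigma\in\{\pm1\}^{m\times n}$, define $\mathcal R_0$ and $\mathcal R_\Sigma$ through their duals:
$$\mathcal R_0^*(Z)=\eta H(Z),\qquad\mathcal R_\Sigma^*(Z)=\eta\max\{H(Z),|\langle\Sigma,Z\rangle|\}.$$
The unit ball of $\mathcal R_\Sigma$ is $\eta\operatorname{conv}(\mathcal K\cup\{\pm\Sigma\})$. The corresponding target is $\Theta^*=\eta\Sigma\in\mathbb B$.

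**Membership in $\mathcal P_k$.** The target has the largest Frobenius norm in the unit ball of $\mathcal R_\Sigma$, so $\mathcal R_\Sigma(\Theta^*)=1$.

Because $\mathcal K$ is convex and contains $0$, every descent direction is a nonnegative multiple of $V-\Sigma$ for some $V\in\mathcal K$. By (6), $\|V-\Sigma\|_F\ge\sqrt d/2$. Therefore
$$h_{\Theta^*}(\Gamma)\le\frac2{\sqrt d}\big(H(\Gamma)+|\langle\Gamma,\Sigma\rangle|\big).$$
For a standard normal $g$, Jensen's inequality gives
$$\exp\Big(\frac{\mathbb E\|\Gamma\|_{(N)}^2}{4N}\Big)\le\frac dN\,\mathbb Ee^{g^2/4}=\frac{\sqrt2\,d}N .$$
Hence $\mathbb E\|\Gamma\|_{(N)}^2\le4N\log(ed/N)$, and so $\mathbb EH(\Gamma)^2\le32k'd+2k'd$. It follows that
$$\delta(\Theta^*)\le8(34k'+1)\le k .$$

**The posterior.** Draw $\Sigma$ uniformly. Given the data, its entries are independent. The posterior mean $M$ vanishes on unsampled entries, so it has at most $N$ nonzero entries.

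Apply Pinsker's inequality to each entry, and bound the mutual information by the divergence to the model with parameter $0$. This gives
$$\mathbb E\|M\|_F^2\le2I(\Sigma;\text{data})\le2N\max_\pm\mathrm{KL}(P_{\pm\eta}\,\|\,P_0)\le N\nu\eta^2 .\tag{7}$$
So $\|M\|_F\le2\eta\sqrt{\nu N}$ with probability at least $3/4$. On this event, for every $Z$,
$$|\langle M,Z\rangle|\le2\eta\sqrt{\nu N}\,\|Z\|_{(N)} .$$

Call $Z$ *blind* if $Z=0$ or $|\langle\Sigma,Z\rangle|<H(Z)$. Condition on data in the above event and on the internal randomness of the procedure. For any fixed $Z\ne0$, Hoeffding's inequality gives
$$\mathbb P(Z\text{ is not blind})\le\mathbb P\big(|\langle\Sigma-M,Z\rangle|\ge\sqrt{k'}\|Z\|_F\big)\le2e^{-k'/2}.\tag{8}$$

**The answers.** Associate four matrices with a query $(U,\lambda)$ to $\mathcal R_0$:

* the matrix $U$;
* the least-norm subgradient of $\mathcal R_0$ at $U$;
* the residual $U-\operatorname{prox}_{\lambda\mathcal R_0}(U)$;
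* the residual of the projection of $U$ onto $\{\mathcal R_0\le\lambda\}$.

We claim that if all four are blind, then $\mathcal R_\Sigma$ gives the same answer. For $U=0$ all parts of the answer vanish, so let $U\ne0$.

The dual norms agree in a neighborhood of $U$. Hence their values and subgradients at $U$ agree.

For the primal norms, note that $\mathcal R_\Sigma\le\mathcal R_0$. If $Z\in\partial\mathcal R_0(V)$ is blind, then $\mathcal R_\Sigma^*(Z)=\mathcal R_0^*(Z)\le1$. So $\mathcal R_\Sigma(V)\ge\langle Z,V\rangle=\mathcal R_0(V)$, and therefore
$$\mathcal R_\Sigma(V)=\mathcal R_0(V),\qquad Z\in\partial\mathcal R_\Sigma(V)\subset\partial\mathcal R_0(V).$$
With $V=U$, this shows that the values and least-norm subgradients agree. With $V$ the proximal point and $Z=(U-V)/\lambda$, it shows that the proximal points agree.

Finally, let $V$ be the projection and $Z=U-V$. Then $\mathcal R_\Sigma(V)\le\lambda$ and
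$$\langle Z,V\rangle=\lambda\mathcal R_0^*(Z)=\lambda\mathcal R_\Sigma^*(Z).$$
These are the optimality conditions for projection onto $\{\mathcal R_\Sigma\le\lambda\}$. The claim follows.

**Conclusion.** Run the procedure on the true data, but answer its queries using $\mathcal R_0$. Its output $\widehat\Theta_0$ and the at most $4Q$ associated matrices depend only on the data and the internal randomness. By (8), they are all blind with probability at least
$$\tfrac34-2(4Q+1)e^{-k'/2}\ge\tfrac12 .$$
In that case, induction over the queries shows that the run with $\mathcal R_\Sigma$ is identical and also outputs $\widehat\Theta_0$. Blindness of $\widehat\Theta_0$ and (6) give
$$\|\widehat\Theta_0-\eta\Sigma\|_F^2\ge\|\widehat\Theta_0\|_F^2-\eta\sqrt d\,\|\widehat\Theta_0\|_F+\eta^2d\ge\tfrac34\eta^2d .$$
The average risk over $\Sigma$ is therefore at least $3\eta^2/8$. $\square$

#### 4.3.2 Upper bound in (b)

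Since $\mathcal R(\Theta^*)=1$ is known, one convex program suffices. Perform the thinning step and set
$$\Phi(\Theta)=L(\Theta)+2bN\big(\|\Theta\|_{\max}-a\big)_+ .$$
This function is convex and $4bN$-Lipschitz in $\|\cdot\|_F$. Also $\|\Theta^*\|_F\le a\sqrt d$.

Run projected subgradient descent over $\{\mathcal R\le1\}$, starting from $0$, for $T=16N^2d\le16d^3$ steps. Each step uses one query. By the standard guarantee, the averaged iterate $\Theta$ satisfies
$$\Phi(\Theta)\le\Phi(\Theta^*)+\frac{4bN\cdot a\sqrt d}{\sqrt T}=L(\Theta^*)+ab .$$

Return $\Theta'=\Theta/\max\{1,\|\Theta\|_{\max}/a\}$. This moves each entry by at most $(\|\Theta\|_{\max}-a)_+$. Hence $\Theta'\in\mathbb B$, $\mathcal R(\Theta')\le1$ and $L(\Theta')\le\Phi(\Theta)$.

Apply Lemmas 1 and 3 with $\Theta^\circ=\Theta^*$, use (2), and integrate over $t$. The risk is at most
$$Cs^2\varphi k/N+a^2e^{-N/4}\le Cs^2\varphi k/N .$$
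It is also at most $4a^2$. $\square$

#### 4.3.3 Upper bound in (a)

Let $\mathcal S=\{\Theta:(\mathcal R,\Theta)\in\mathcal P_k\}$, $r_j=a2^{-j}$ and $A=\sqrt{12\chi}$. Let $\mathcal N_j$ be a maximal $(r_j/A)$-separated subset of $\mathcal S$ in $\|\cdot\|$.

Start from $\Theta_0=0$. Let $\Theta_j$ minimize the empirical loss over the points of $\mathcal N_j$ within $3r_j$ of $\Theta_{j-1}$. If there are none, put $\Theta_j=\Theta_{j-1}$. This sequence is Cauchy, and we return its limit.

Let $\mathcal F_j$ be the deterministic set of points of $\mathcal N_j$ within $5r_j$ of $\Theta^*$. The norm $\mathcal R$ equals $1$ at all of them, so $\mathcal F_j-\Theta\subset\mathcal T(\Theta)$ for any $\Theta\in\mathcal F_j$. By (F3),
$$c\,(r_j/A)\sqrt{\log|\mathcal F_j|}\le10r_j\sqrt k ,$$
which gives $\log|\mathcal F_j|\le C\chi k$.

Fix $t\ge1$ and put $r^2=C_1s^2(\chi k+t)/N$, with $C_1$ a large absolute constant. If $r>a$, the error is at most $2r$. Otherwise let $J$ be the last index with $r_J\ge r$. Apply Lemma 2 to $\mathcal F_j$ with $x_j=4^{J-j}t$, for $1\le j\le J$. All these events hold together with probability at least $1-4e^{-t}$.

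On their intersection, we show by induction that $\|\Theta_j-\Theta^*\|\le r_j$ for $j\le J$. This holds for $j=0$. If it holds for $j-1$, the candidates at step $j$ lie in $\mathcal F_j$ and include a point within $r_j/A$ of $\Theta^*$. By Lemma 2 and (2),
$$\|\Theta_j-\Theta^*\|^2\le6\chi\frac{r_j^2}{A^2}+Cs^2\frac{\chi k+x_j}N\le r_j^2 .$$
The later steps move by at most $3r_J$ in total, so the final error is at most $4r_J\le8r$. Integrating over $t$ completes the proof. $\square$

#### 4.3.4 Lower bound in (a)

Split the entries into $k_0=\lfloor k/4\rfloor$ nonempty blocks, each of size at most $2d/k_0$. Let $\Pi$ be the orthogonal projection onto the matrices that are constant on each block. Set
$$\eta^2=\min\Big\{a^2,\frac{k_0}{4\nu N}\Big\},\qquad\mathcal R(\Theta)=\frac{\|\Pi\Theta\|_F+\sqrt d\,\|\Theta-\Pi\Theta\|_F}{\eta\sqrt d}.$$
Let $\Theta^*$ take independent uniform values $\pm\eta$ on the blocks. Then $\mathcal R(\Theta^*)=1$.

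Descent directions satisfy $\sqrt d\,\|\Delta-\Pi\Delta\|_F\le\|\Pi\Delta\|_F$. Thus $h_{\Theta^*}(\Gamma)\le\|\Pi\Gamma\|_F+\|\Gamma\|_F/\sqrt d$, and $\delta(\Theta^*)\le2k_0+2\le k$.

As in (7), the squared posterior means of the $k_0$ signs have expected sum at most $N\nu\eta^2$. The Bayes risk is therefore at least $\eta^2(1-2N\nu\eta^2/k_0)\ge\eta^2/2$. $\square$

## 5 A Counterexample

Norm minimization can miss the rate $\delta/N$ even for a simple decomposable norm. Let $\mathbf 1$ be the all-ones matrix, let $\bar\Theta$ be the average entry of $\Theta$, and let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm.

**Proposition 1.** *Let $N\le d/8$, $\Theta^*=\frac a2\mathbf 1$ and*
$$\mathcal R(\Theta)=16N|\bar\Theta|+\|\Theta-\bar\Theta\mathbf 1\|_1 .$$
*This norm is decomposable with $\mathcal M=\overline{\mathcal M}=\operatorname{span}(\mathbf 1)$, and $\delta(\Theta^*)\le C(1+N^2\log d/d)$. Suppose that $\widehat\Theta\in\mathbb B$ minimizes $\mathcal R$ among the matrices in $\mathbb B$ that agree with it on the sampled entries. Then, for every sample, $\|\widehat\Theta-\Theta^*\|^2\ge a^2/16$.*

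*Proof.* Decomposability is immediate from the definition of $\mathcal R$. The descent cone is
$$\{\Delta:\|\Delta-\bar\Delta\mathbf 1\|_1\le-16N\bar\Delta\}.$$
Since $|\bar\Delta|\le\|\Delta\|_F/\sqrt d$, we get $h_{\Theta^*}(\Gamma)\le\big(|\langle\Gamma,\mathbf 1\rangle|+16N\|\Gamma\|_{\max}\big)/\sqrt d$. This bounds $\delta$.

Let $\Theta'$ be $\widehat\Theta$ with its unsampled entries set to zero. Then $\|\Theta'\|_1\le aN$, so $\mathcal R(\Theta')\le16aN^2/d+2aN\le4aN$. Hence $\mathcal R(\widehat\Theta)\le4aN$, and the average entry of $\widehat\Theta$ is at most $a/4$. The average entry of $\Theta^*$ is $a/2$, so $\|\widehat\Theta-\Theta^*\|\ge a/4$. $\square$

The proposition applies to the penalized likelihood estimator for every $\lambda>0$. It also applies to both estimators of Gunasekar, Banerjee and Ghosh (2015).

Take $m=n$ and $N=\lfloor n^{3/2}\rfloor$. Then $\delta=O(n\log n)$. Also $\delta\to\infty$, because the cone contains $E_\omega-(\frac1{8N}+\frac1d)\mathbf 1$ for every $\omega$. For vanishing noise, Theorem 1a of that paper would give squared error per entry $O(a^2\sqrt{\delta\log n/N})=o(a^2)$, with probability tending to one. This contradicts Proposition 1. Theorem 2(b) shows that no other procedure making at most $e^{c\delta}$ queries can provide such a guarantee for all norms. Their application to the spectral $k$-support norm is covered, with our estimator, by Corollary 1.

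## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

Write $D=D(\Theta^\circ)$ and
$$Z(\Theta)=\mathbb E[L(\Theta)-L(\Theta^\circ)]-[L(\Theta)-L(\Theta^\circ)].$$
Let $Z_u$ be the supremum of $Z(\Theta)$ over $\Theta\in\mathbb B$ with $\mathcal R(\Theta)\le\mathcal R(\Theta^\circ)$ and $\sqrt p\,\|\Theta-\Theta^\circ\|_F\le u$.

**Bounding the expectation.** The differences $\Theta-\Theta^\circ$ lie in $\mathcal T(\Theta^\circ)$. By (F1),
$$\mathbb EZ_u\le4b\,\frac u{\sqrt p}\,\mathbb E\,h_{\Theta^\circ}(S)=4bu\sqrt D .$$

**Tail behavior.** Each centered summand of $Z(\Theta)$ is bounded by $8ab\le16bs$. The variance of the sum is at most $4b^2u^2$. By (F2), with probability at least $1-e^{-x}$,
$$Z_u\le Cb\big(u\sqrt D+u\sqrt x+sx\big).$$

**Peeling.** Put $u_0^2=C_2s^2(D+t)$, $u_j=2^ju_0$ and $x_j=4^jt$. Recall that $b=\mu s$. For a large absolute constant $C_2$, the last display gives $Z_{u_j}\le\mu u_j^2/64$ for all $j\ge0$, except with probability $\sum_je^{-4^jt}\le2e^{-t}$. On this event, every $\Theta\in\mathbb B$ with $\mathcal R(\Theta)\le\mathcal R(\Theta^\circ)$ satisfies
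$$Z(\Theta)\le\frac{\mu p}{16}\|\Theta-\Theta^\circ\|_F^2+\frac{\mu u_0^2}{64}.$$

By (2), $\|\Theta-\Theta^\circ\|_F^2\le(8d/\mu)\big(\mathcal E(\Theta)+\mathcal E(\Theta^\circ)\big)$. If also $L(\Theta)\le L(\Theta^\circ)+ab$, then
$$pd\big(\mathcal E(\Theta)-\mathcal E(\Theta^\circ)\big)\le ab+Z(\Theta)\le ab+\frac{pd}2\big(\mathcal E(\Theta)+\mathcal E(\Theta^\circ)\big)+\frac{\mu u_0^2}{64}.$$
Rearrange, using $pd\ge N/9$ and $ab\le2\mu s^2$. $\square$

### A.2 Proof of Lemma 2

For $\Theta\in\mathbb B$, let $W=\ell(\Theta_\omega,Y)-\ell(\Theta^*_\omega,Y)$. Its mean is $\mathcal E(\Theta)$, and
$$|W|\le4ab\le8\mu s^2,\qquad\mathbb EW^2\le4b^2\|\Theta-\Theta^*\|^2\le16\mu s^2\mathcal E(\Theta).$$
Let $\widehat{\mathcal E}(\Theta)$ be the sample mean of $W$. Bernstein's inequality and a union bound show that, with probability at least $1-2e^{-x}$, all $\Theta\in\mathcal F$ satisfy
$$|\widehat{\mathcal E}(\Theta)-\mathcal E(\Theta)|\le\tfrac12\mathcal E(\Theta)+\zeta,\qquad\zeta=C\mu s^2\,\frac{\log|\mathcal F|+x}N .$$
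On this event, for any $\Theta\in\mathcal F'$,
$$\tfrac12\mathcal E(\Theta')-\zeta\le\widehat{\mathcal E}(\Theta')\le\widehat{\mathcal E}(\Theta)\le\tfrac32\mathcal E(\Theta)+\zeta .\qquad\square$$

### A.3 Proof of Lemma 3

**The bound by $\gamma$.** The matrix $S$ has the law of $\sum_{i\text{ kept}}\epsilon_iE_{\omega_i}$, and the kept set does not depend on the signs. By Jensen's inequality, adding further independently signed terms cannot decrease the mean of $h_\Theta$. Complete the sum to $\lceil N'/N\rceil$ blocks of $N$ terms. Subadditivity gives
$$\mathbb E\,h_\Theta(S)\le\mathbb E\lceil N'/N\rceil\cdot\sqrt{N\gamma(\Theta)/d}\le2\sqrt{N\gamma(\Theta)/d}.$$
Hence $D(\Theta)\le36\gamma(\Theta)$.

**The bound by $\varphi\delta$.** Let $g$ be standard normal, and choose $z$ with $\mathbb P(|g|>z)=q$. We may realize
$$\epsilon_{\omega l}B_{\omega l}=\operatorname{sign}(g_{\omega l})\,\mathbb 1\{|g_{\omega l}|>z\}$$
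with independent standard normal $g_{\omega l}$. By symmetry,
$$\mathbb E[g_{\omega l}\mid\epsilon_{\omega l}B_{\omega l}]=\tau\,\epsilon_{\omega l}B_{\omega l},\qquad\tau=\mathbb E\big[\,|g|\ \big|\ |g|>z\big].$$
Since $q\le1/8$, the standard lower bound on the Gaussian tail gives $\tau\ge z\ge c\sqrt{\log(e/q)}$.

The matrix $\sum_{\omega,l}g_{\omega l}E_\omega$ has the law of $\sqrt K\,\Gamma$. Conditional Jensen's inequality therefore gives $\tau\,\mathbb E\,h_\Theta(S)\le\sqrt{K\delta(\Theta)}$. As $p=Kq$ and $q\asymp\rho$,
$$D(\Theta)\le\frac{\delta(\Theta)}{q\tau^2}\le C\varphi\,\delta(\Theta).\qquad\square$$

### A.4 Proof of Lemma 4

Let $r$ be the rank of $\Theta$, and write $\delta=\delta(\Theta)$. If $r=0$, the cone is $\{0\}$, so assume $r\ge1$.

For every skew-symmetric $A$ and real $x$, we have $\mathcal R(\Theta e^{xA})=\mathcal R(\Theta)$. Hence $\mathcal T(\Theta)$ contains the subspace $\{\Theta A:A^\top=-A\}$. Comparing with its dimension gives
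$$\delta\ge\binom n2-\binom{n-r}2=\frac{r(2n-r-1)}2\ge\frac{rn}4 .\tag{9}$$
If $r>n/2$, then $\|\Delta\|_*\le\sqrt m\,\|\Delta\|_F\le\sqrt{2r}\,\|\Delta\|_F$, and (9) finishes the proof.

Now let $r\le n/2$. After a right rotation, the last $n-r$ columns of $\Theta$ vanish. Split $\Delta=(\Delta_1,\Delta_2)$ and $\Gamma=(\Gamma_1,\Gamma_2)$ accordingly. By (9),
$$\|\Delta_1\|_*\le\sqrt r\,\|\Delta\|_F\le2\sqrt{\delta/n}\,\|\Delta\|_F .$$
Rotations of the last $n-r$ columns fix $\Theta$ and preserve $\mathcal R$. So $(\Delta_1,\Delta_2O)\in\mathcal T(\Theta)$ for every orthogonal $O$, and
$$\sqrt\delta\,\|\Delta\|_F\ge\mathbb E\Big[\langle\Gamma_1,\Delta_1\rangle+\max_O\langle\Gamma_2,\Delta_2O\rangle\Big]=\mathbb E\|\Gamma_2^\top\Delta_2\|_* .$$

We may assume $\Delta_2\ne0$. Let $\Delta_2=U\Lambda V^\top$ be a compact singular value decomposition, of rank $j\le n-r$. The matrix $W=\Gamma_2^\top U$ is standard Gaussian of size $(n-r)\times j$. With $P=(W^\top W)^{1/2}$,
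$$\|\Gamma_2^\top\Delta_2\|_*=\|P\Lambda\|_*\ge\operatorname{tr}(P\Lambda).$$
Rotation invariance gives $\mathbb EP=j^{-1}\,\mathbb E\|W\|_*\,I$. From $\|W\|_F^2\le\|W\|_*\|W\|_{\rm op}$, Cauchy–Schwarz, and $\mathbb E\|W\|_{\rm op}\le2\sqrt{n-r}$, we obtain
$$\mathbb E\|W\|_*\ge\frac{(\mathbb E\|W\|_F)^2}{\mathbb E\|W\|_{\rm op}}\ge cj\sqrt{n-r}.$$
Thus $\sqrt\delta\,\|\Delta\|_F\ge c\sqrt n\,\|\Delta_2\|_*$. Adding the bounds for $\Delta_1$ and $\Delta_2$ proves the lemma. $\square$
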